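\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\bJ}{\overline{\mathsf{J}}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\DeclareMathOperator{\Tr}{Tr}
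\DeclareMathOperator{\Div}{div}

\title{Second-Order Smoothed Analysis for the Smallest Singular Value of Real Square Matrices under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed analysis asks how well conditioned a fixed matrix becomes once noise is added. Let $H$ be a real $N\times N$ matrix and let $G$ have independent $\mathcal N(0,N^{-1})$ entries. We attach to the pair $(H,\lambda)$ an explicit effective dimension $d$. When $d$ exceeds an absolute constant, we prove that the smallest singular value of $H+\lambda G$, multiplied by its density at zero, is within $Cd^{-2}$ of Edelman's law in Kolmogorov distance. The constant $C$ is absolute, nothing else is assumed about $H$, and the exponent $2$ is optimal.

If $H$ is independent of $G$, has independent centered sub-exponential entries of variance $N^{-1}$, and $N^{-1/2+\eps}\le\lambda\le1$, we deduce a coupling with a deterministic multiple of the Gaussian smallest singular value, with error $N^{-3+o(1)}\lambda^{-4}$. The known error, for the multiple $\sqrt{1+\lambda^2}$, is $N^{-2+o(1)}\lambda^{-2}$.
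\end{abstract}

\tableofcontents

\section{Introduction}

The sensitivity of a linear system to errors in its data is governed by the smallest singular value $\sigma_1$ of its matrix. In the worst case this number is zero. The smoothed analysis of Spielman and Teng \cite{ST} explains why the worst case is seldom met: an adversary chooses the input $H$, and the algorithm receives $H+\lambda G$ with $G$ Gaussian. Sankar, Spielman and Teng \cite{SST} bounded the lower tail of $\sigma_1(H+\lambda G)$ uniformly in $H$, and the best uniform constant was found in \cite{BKMS}.

A tail bound does not identify the distribution. One expects the noise to erase all information about $H$ from $\sigma_1(H+\lambda G)$, except for a scale. This paper gives an explicit sufficient condition for this to happen, and the optimal uniform rate.

\subsection{Overview and our contributions}

Edelman \cite{Ede} showed that $\P(N\sigma_1(G)>r)$ converges to
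$$\Phi(r):=e^{-r-r^2/2}.$$
Tao and Vu \cite{TV} extended this limit to i.i.d.\ entries with enough moments. For centered matrices, finer information includes the $1/N$ correction for complex Gaussian divisible ensembles \cite{EGP} and the Spielman--Teng conjecture for sign matrices \cite{HC}.

The perturbed matrix $H+\lambda G$ has mainly been studied through Dyson Brownian motion. Che and Lopatto \cite[Theorem 3.2]{CL} treated deterministic $H$ whose singular values have a regular density near zero. Their relative error is $N^{-\delta}$ for some $\delta>0$. For $H$ with independent entries and $N^{-1/2+\eps}<\lambda\le1$, Wang \cite[Theorem 1]{Wang} coupled $H+\lambda G$ to a copy $G'$ of $G$ so that, with overwhelming probability,
\begin{equation}\label{e.Wang}
\big|\sigma_1(H+\lambda G)-\sqrt{1+\lambda^2}\,\sigma_1(G')\big|\le \frac{N^{o(1)}}{N}\cdot\frac1{N\lambda^2}.
\end{equation}
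This is the result we improve. Bourgade, Cipolloni and Huang \cite[Section 4]{BCH} later proved hard edge relaxation with correlated driving noises and initial data obeying only a local law. For rigid initial data they refer to \eqref{e.Wang}. Lower tail estimates for scalar shifts appear in \cite{CES}. For general deterministic shifts, Hu, Song and Wu \cite{HSW} recently obtained matching upper and lower bounds on the expected smallest singular value.

We go beyond \eqref{e.Wang} in three ways.
\begin{itemize}
\item The matrix $H$ is deterministic. No rigidity, local law or norm bound is required. The only hypothesis is that one explicit number $d=d(H,\lambda)$ exceeds an absolute constant. In the setting of \eqref{e.Wang}, $d$ is at least of order $N\lambda^2$.
\item The relative error is $d^{-2}$, which squares the relative error in \eqref{e.Wang}. The whole first-order error turns out to be a change of scale. For $H=0$ this phenomenon is known in various Laguerre ensembles; see \cite{FT} and the references there.
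\item For deterministic $H$ the estimates do not involve $N$. In particular there is no factor $N^{\eps}$ or $\log N$.
\end{itemize}
We consider only real square matrices and Gaussian noise. We make no claim for small $d$, nor about the unperturbed matrices of \cite[Theorem 2]{Wang}.

\subsection{Models and main results}

Singular values are listed as $\sigma_1\le\dots\le\sigma_N$. The matrix $G$ is $N\times N$ with independent $\mathcal N(0,N^{-1})$ entries. Let $H$ be a deterministic real $N\times N$ matrix and let $\lambda>0$.

\begin{definition}[Effective dimension]
Suppose that $\lambda^2\sum_j\sigma_j(H)^{-2}>N$, which includes every singular $H$. Define $\eta>0$ and $d$ by
\begin{equation}\label{e.eta}
\frac1N\sum_{j=1}^N\frac{\lambda^2}{\sigma_j(H)^2+\eta^2}=1,\qquad d:=\sum_{j=1}^N\Big(\frac{\eta^2}{\sigma_j(H)^2+\eta^2}\Big)^2 .
\end{equation}
Otherwise set $d:=0$.
\end{definition}

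For $H=zI$ with $|z|<\lambda$ we have $d=N(1-z^2/\lambda^2)^2$. If $H$ has a kernel of dimension $k$, then $d\ge k$, whatever $\lambda$ and the other singular values may be.

\begin{theorem}\label{t.Main}
There are absolute constants $C,c>0$ such that the following holds whenever $d\ge C$. The density at zero
$$\sfs:=\lim_{x\downarrow0}x^{-1}\,\P\big(\sigma_1(H+\lambda G)\le x\big)$$
exists and satisfies
\begin{equation}\label{e.Scale}
\Big|\frac{\lambda^2\sfs}{N\eta}-1\Big|\le\frac Cd .
\end{equation}
For $0\le r\le c\sqrt d$,
\begin{equation}\label{e.Main}
\Big|\frac{\P(\sfs\,\sigma_1(H+\lambda G)>r)}{\Phi(r)}-1\Big|\le C\,\frac{r+r^4}{d^2}.
\end{equation}
In particular,
\begin{equation}\label{e.Kol}
\sup_{r\ge0}\big|\P(\sfs\,\sigma_1(H+\lambda G)>r)-\Phi(r)\big|\le\frac C{d^2}.
\end{equation}
\end{theorem}

By \eqref{e.Scale}, the explicit scale $N\eta/\lambda^2$ gives Kolmogorov distance $O(1/d)$. No choice of scale improves the exponent in \eqref{e.Kol}, as the case $H=0$, $d=N$ shows.

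\begin{theorem}\label{t.Sharp}
We have $\displaystyle\liminf_{N\to\infty}N^2\inf_{a>0}\sup_{r\ge0}|\P(a\sigma_1(G)>r)-\Phi(r)|>0$.
\end{theorem}

Since \eqref{e.Main} is a relative estimate, it yields a coupling with a very small exceptional set. Let $\sfs_0=\sqrt{2N}\,\Gamma(\frac{N+1}2)/\Gamma(\frac N2)$, the value of $\sfs$ for $H=0$ and $\lambda=1$.

\begin{corollary}\label{c.Coupling}
If $d\ge C$, there is a coupling of $G$ with a copy $G'$ of $G$ such that, for $1\le x\le c\sqrt d$,
$$\P\Big(\big|\sfs\,\sigma_1(H+\lambda G)-\sfs_0\,\sigma_1(G')\big|>\frac{Cx^3}{d^2}\Big)\le e^{-x^2/2}.$$
\end{corollary}

We now let $H$ be random and independent of $G$. An event has \emph{overwhelming probability} if its complement has probability $O(N^{-K})$ for every $K$. We write $\calX\prec\mathcal Y$ if, for each $\delta>0$, the event $\calX\le N^\delta\mathcal Y$ has overwhelming probability. We assume only
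\begin{equation}\label{e.Rigid}
\mathcal D:=\sup_{x\ge0}\Big|\#\{j:\sigma_j(H)\le x\}-\frac N\pi\int_0^x\sqrt{(4-y^2)_+}\,\dd y\Big|\prec1 .
\end{equation}
This holds in the model of \cite{Wang}, where the $\sqrt N H_{ij}$ are independent, centered, of variance one, and have uniformly sub-exponential tails. There it is the rigidity of singular values; see \cite{AEK14,AEK17} and \cite[Lemma 3.1]{Wang}.

\begin{theorem}\label{t.Random}
Let $H$ be independent of $G$ and satisfy \eqref{e.Rigid}. Fix $\eps>0$, let $\lambda=\lambda_N\ge N^{-1/2+\eps}$, and put $D=N\lambda^2/(1+\lambda^2)$. There are a deterministic number $\theta$ with $|\theta-1|\le N^{o(1)}/D$ and a coupling with a copy $G'$ of $G$ such that
\begin{equation}\label{e.Random}
\big|\sigma_1(H+\lambda G)-\theta\sqrt{1+\lambda^2}\,\sigma_1(G')\big|\prec\frac{\sqrt{1+\lambda^2}}{ND^2}.
\end{equation}
\end{theorem}

The number $\theta$ depends on $N$, $\lambda$ and the law of $H$. For $\lambda\le1$ the right side of \eqref{e.Random} is of order $N^{-3}\lambda^{-4}$, and replacing $\theta$ by $1$ gives back \eqref{e.Wang}. Our coupling matches quantiles, so it says nothing about the sharpness of \eqref{e.Wang} for the dynamical coupling used in \cite{Wang}.

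\subsection{Outline of proofs}

The proof of Theorem \ref{t.Main} replaces Dyson Brownian motion by a discrete model. It has three steps.
\begin{itemize}
\item James's zonal expansion \cite{Jam} shows that, up to scaling, $H+\lambda G$ has the singular values of a triangular matrix whose law depends on a random partition $\mu$. Only the law of $\mu$ involves $H$. Related links between Laguerre processes and partitions are studied in \cite{Ass,KS}. The thinning of partitions that we use is the zonal analogue of the one in \cite{BO}.
\item For fixed $\mu$, the classical shift $W\mapsto W+tI$ of a Wishart matrix gives an exact Feynman--Kac formula. If $\mu$ has $m$ empty rows, this formula yields Edelman's law with error $O(m^{-2})$. The scale is described by a rational function $U_\mu$, which is essentially the reciprocal Cauchy transform of Kerov's transition measure \cite{Ker}.
\item We show that typically $m\ge cd$ and that the scale has relative fluctuations $O(1/d)$. The main tool is an integration by parts on the sphere, in which the one term that is hard to estimate has a favorable sign. The bound on $m$ also uses a one-sided discrete version of the method of characteristics (see, e.g., \cite{HL}). When we average over $\mu$, the term linear in the fluctuation cancels, leaving $O(d^{-2})$.
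\end{itemize}

\subsection{Notations and paper organization}

The constants $C,c>0$, and those implicit in $O(\cdot)$, are absolute and may change between occurrences. The letters $\xi,\xi_i$ stand for standard Gaussians and $\chi_k$ for a chi variable with $k$ degrees of freedom. Such variables are independent when they appear in one formula.

Section \ref{s.App} gives two applications. Section \ref{s.Part} sets up the partition model. Theorems \ref{t.Main} and \ref{t.Sharp} are proved in Section \ref{s.Univ}, and the coupling results in Section \ref{s.Coupling}. Appendix \ref{a.Zonal} lists the facts (Z1)--(Z4) on zonal polynomials that we quote. Appendix \ref{a.Proofs} contains the technical proofs.

\section{Applications in Numerical Analysis}\label{s.App}

In this section $H$ is deterministic and $d\ge C$.

\subsection{Norm of the inverse}

In our normalization, the bound of \cite{SST,BKMS} is $\P(\|(H+\lambda G)^{-1}\|\ge x)\le N/(\lambda x)$. Since $1-\Phi(r)\le r$, \eqref{e.Main} gives $\P(\sfs\sigma_1\le r)\le(1+Cd^{-2})r$ for $r\le1$, and this is trivial for $r>1$. Hence, by \eqref{e.Scale},
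$$\P\big(\|(H+\lambda G)^{-1}\|\ge x\big)\le\Big(1+\frac Cd\Big)\,\frac\eta\lambda\cdot\frac N{\lambda x}\qquad(x>0).$$
The input $H$ thus gains the factor $\eta/\lambda\le1$ over the worst case. Letting $x\to\infty$ shows that this factor is exact up to $1+O(1/d)$.

\subsection{Condition number}

Let $\kappa=\sigma_N/\sigma_1$ and $\mathsf m=\E\sigma_N(H+\lambda G)$. By symmetry and convexity, $\mathsf m\ge\lambda\E\|G\|\ge c\lambda$. Gaussian concentration then gives $|\sigma_N(H+\lambda G)/\mathsf m-1|\le C\sqrt{\log N/N}$ outside an event of probability $2N^{-2}$. Since $r\Phi'(r)$ is bounded, \eqref{e.Kol} implies
$$\sup_{r>0}\Big|\P\Big(\kappa(H+\lambda G)<\frac{\mathsf m\,\sfs}r\Big)-\Phi(r)\Big|\le C\Big(\frac1{d^2}+\sqrt{\frac{\log N}N}\Big).$$

\section{Smoothed Analysis and Random Partitions}\label{s.Part}

Let $\Omega$ be a positive semidefinite $n\times n$ matrix that is singular or has $\Tr\Omega^{-1}>1$. Define $w=w(\Omega)>0$ and $d(\Omega)$ by
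\begin{equation}\label{e.w}
\Tr(\Omega+w)^{-1}=1,\qquad d(\Omega)=w^2\Tr(\Omega+w)^{-2}.
\end{equation}
Note that $d(\Omega)\le w\le n$. We rescale the noise to unit variance and put
$$X=\frac{\sqrt N}\lambda(H+\lambda G),\qquad \Omega=\frac N{\lambda^2}HH^\top .$$
Then $w(\Omega)=N\eta^2/\lambda^2$ and $d(\Omega)=d$.

\subsection{Dynamics on partitions}

A partition $\mu$ has $|\mu|$ boxes and $\ell=\ell(\mu)$ nonzero rows. Partitions are ordered by inclusion, and $\lest$ is the corresponding stochastic order. Put $x_i=2\mu_i-i$. These integers are strictly decreasing, and $x_i\ge2-\ell$ for $i\le\ell$. We write $\mu-e_i$ for the result of removing a box from row $i$, and set
\begin{equation}\label{e.b}
b_i=b_i(\mu):=\frac{n+x_i}2\prod_{j\le n,\ j\ne i}\Big(1-\frac1{x_i-x_j}\Big),\qquad i\le n .
\end{equation}
This number is nonnegative, does not depend on $n\ge\ell$, and vanishes unless $\mu-e_i$ is a partition. Sums over $i$ weighted by $b_i$ run over the rows with $b_i>0$.

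Let $\sfC_\mu$ be the zonal polynomial and $Z_\mu(S)=\sfC_\mu(S/2)/|\mu|!$. For positive semidefinite $\Omega$, the formula
$$\J_\Omega(\mu):=e^{-\Tr\Omega/2}Z_\mu(\Omega)$$
defines a probability measure on partitions, with expectation $\E_\Omega$. It depends only on the nonzero eigenvalues of $\Omega$, and it is supported on $\ell(\mu)\le\operatorname{rank}\Omega$. The \emph{thinning chain} is the Markov chain that jumps from $\mu$ to $\mu-e_i$ at rate $b_i(\mu)$.

\begin{lemma}\label{l.Thin}
(i) Started from $\J_{e^t\Omega}$, the thinning chain has law $\J_\Omega$ at time $t$.

(ii) If the decreasingly ordered eigenvalues, padded with zeros, satisfy $\omega_i(\Omega)\le\omega_i(\Omega')$ for all $i$, then $\J_\Omega\lest\J_{\Omega'}$.
\end{lemma}

\begin{proof}
Let $\varphi_\mu=\sfC_\mu/\sfC_\mu(I_n)$. By (Z4) and homogeneity,
\begin{equation}\label{e.Lower}
\partial_y\varphi_\mu(S+yI)=\sum_ib_i\,\varphi_{\mu-e_i}(S+yI).
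\end{equation}
Taking $S=I$ gives $\sum_ib_i=|\mu|$. It follows that $e^{-t|\mu|}\varphi_\mu(S+(e^t-1)I)$ solves the backward equation of the chain. Expanding it by (Z4), we find the transition probabilities
$$\binom\mu\nu e^{-t|\nu|}(1-e^{-t})^{|\mu|-|\nu|}.$$
Start the chain at $\mu_i=\lfloor e^t\omega_i(\Omega)/2\rfloor$ and run it for time $t$. By the leading term in (Z4), its law converges to $\J_\Omega$ as $t\to\infty$, pointwise and hence in total variation. The Markov property now gives (i).

For (ii), take two chains with $\mu\subset\mu'$. In each row let them jump together at the smaller of their rates, and separately at the excess rate. Inclusion can fail only if $\mu'$ jumps alone in a row with $\mu_i=\mu_i'$. In such a row $b_i(\mu)\ge b_i(\mu')$, because each factor in \eqref{e.b} is nonnegative and decreases in $x_j$ on either side of $x_i$. So inclusion persists, and (ii) follows from the limit above.
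\end{proof}

For $z\ge\ell-1$ we also need the generator and the rational function
$$\calL_z\phi(\mu):=\sum_i\frac{b_i}{z+x_i}\big(\phi(\mu-e_i)-\phi(\mu)\big),\qquad U_\mu(z):=(z-\ell)\prod_{i\le\ell}\Big(1+\frac1{z+x_i}\Big).$$
By telescoping, $U_\mu$ does not change if $\ell$ is replaced by a larger integer in its definition.

\begin{lemma}\label{l.U}
We have
\begin{equation}\label{e.PF}
U_\mu(z)=z-\sum_i\frac{2b_i}{z+x_i}.
\end{equation}
Thus $U_\mu$ is concave on $[\ell,\infty)$ and increases there from $0$ to $\infty$. For $z>\ell$,
\begin{equation}\label{e.Jump}
\frac{U_{\mu-e_i}(z)}{U_\mu(z)}=1+\frac2{(z+x_i-2)(z+x_i+1)}\le1+\frac2{(z-\ell)^2},
\end{equation}
so $U_\mu(z)$ is decreasing in $\mu$. Moreover, with $\calL_z$ acting on $\mu$,
\begin{equation}\label{e.Drift}
0\le\calL_zU_\mu(z)\le\frac{U_\mu(z)^2}{(z-\ell)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The residue at $-x_i$ is $-2b_i$, and $U_\mu(z)=z+O(1/z)$ at infinity. This proves \eqref{e.PF}. Only one factor changes when a box is removed, which gives \eqref{e.Jump}. Since $U_\mu(z)/(z-\ell)$ is nonincreasing, $U_\mu'\le U_\mu/(z-\ell)$. Hence
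$$\calL_zU_\mu\le\frac{U_\mu}{z-\ell}\sum_i\frac{2b_i}{(z+x_i)^2}\le\frac{U_\mu U_\mu'}{z-\ell}\le\frac{U_\mu^2}{(z-\ell)^2}.$$
\end{proof}

\subsection{The triangular model at the hard edge}

Let $\ell(\mu)\le N$ and put $k_i=N+1+x_i$ for $i\le N$. These are distinct positive integers. Let $T$ be the $N\times N$ lower triangular matrix with independent entries $T_{ii}\sim\chi_{k_i}$ and $T_{ij}\sim\mathcal N(0,1)$ for $j<i$. For $t\ge0$ define
$$F_\mu(t):=\P(\sigma_1(T)^2>t),\qquad L_\mu(t):=e^{-t/2}\,\E\det\big(I+t(TT^\top)^{-1}\big)^{-1/2},\qquad Y_\mu:=U_\mu(N-1).$$

\begin{lemma}\label{l.Exact}
We have $\P(\sigma_1(X)^2>t)=\E_\Omega F_\mu(t)$. If $\mu(\cdot)$ is the chain with generator $\calL_{N-1}$ started at $\mu$, then
\begin{equation}\label{e.FK}
F_\mu(t)=\E\Big[\exp\Big(-\frac12\int_0^tY_{\mu(y)}\,\dd y\Big)L_{\mu(t)}(t)\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $W=NGG^\top$, whose density is proportional to $(\det W)^{-1/2}e^{-\Tr W/2}$. By Bartlett's decomposition, its Cholesky factor has the law of $T$ with $\mu=\emptyset$. Put $h_\mu=\varphi_\mu/[N]_\mu$, with $[N]_\mu$ as in Appendix \ref{a.Zonal}. By (Z2) and orthogonal invariance, weighting the law of $W$ by $h_\mu(W)$ has the same effect on the spectrum as weighting it by $\prod_iT_{ii}^{2\mu_i}/[N]_\mu$. The latter weight has mean one and turns $\chi_{N+1-i}$ into $\chi_{k_i}$. The first claim is therefore (Z3).

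The substitution $W\mapsto W+tI$ gives
$$F_\mu(t)=\E\big[g_\mu(t)\,e^{-t/2}\det(I+tW^{-1})^{-1/2}\big],\qquad g_\mu(y):=e^{-(N-1)y/2}h_\mu(W+yI).$$
We have $[N]_\mu/[N]_{\mu-e_i}=N-1+x_i$. So \eqref{e.Lower} and \eqref{e.PF} give $\partial_yg=\calL_{N-1}g-\frac12Yg$. This is a finite linear system, indexed by the partitions contained in $\mu$, with $g_\nu(0)=h_\nu(W)$. The Feynman--Kac formula yields \eqref{e.FK}.
\end{proof}

We next compute $L_\mu$. For a standard Gaussian vector $g$, we have $L_\mu(t)=\E\exp(-\frac t2(1+|T^{-1}g|^2))$. Solve $Ty=g$ row by row. Given $y_1,\dots,y_{i-1}$, the variable $T_{ii}y_i$ is a centered Gaussian of variance $1+\sum_{j<i}y_j^2$, independent of $T_{ii}$. Hence
\begin{equation}\label{e.Prod}
L_\mu(t)=\E\exp\Big(-\frac t2\prod_{i\le N}\big(1+\xi_i^2/\chi_{k_i}^2\big)\Big).
\end{equation}
In particular $L_\mu(t)$ is increasing in $\mu$. Each factor is the reciprocal of a $\mathrm{Beta}(k_i/2,1/2)$ variable, so
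\begin{equation}\label{e.Mellin}
\E(1+\xi^2/\chi_k^2)^\vartheta=\frac{\Gamma(\frac k2-\vartheta)\Gamma(\frac{k+1}2)}{\Gamma(\frac k2)\Gamma(\frac{k+1}2-\vartheta)}\qquad(\vartheta<k/2).
\end{equation}
Let $\gamma(k)$ be the value at $\vartheta=1/2$. The value at $\vartheta=1$ is $1+1/(k-2)$.

Suppose that $m:=N-\ell\ge1$. The last $m$ values of $k_i$ are $m,\dots,1$, and the corresponding Beta variables multiply to $\mathrm{Beta}(1/2,m/2)$. So the last $m$ factors in \eqref{e.Prod} may be replaced by $1+\chi_m^2/\xi^2$. Using $\E e^{-a^2/(2\xi^2)}=e^{-a}$ for $a\ge0$, we get
\begin{equation}\label{e.L}
L_\mu(t)=\E e^{-t\Pi/2-\sqrt t\,S},\qquad \Pi:=\prod_{i\le\ell}\big(1+\xi_i^2/\chi_{k_i}^2\big),\qquad S:=\chi_m\sqrt\Pi .
\end{equation}
Since $\E\chi_m=\sqrt{2/\pi}\,\gamma(2)\cdots\gamma(m)$, we have
\begin{equation}\label{e.s}
s_\mu:=\E S=\sqrt{2/\pi}\prod_{i<N}\gamma(k_i),\qquad Y_\mu=(m-1)\E\Pi,\qquad \E S^2=m\,\E\Pi .
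\end{equation}
For $m=0$ we set $s_\mu=0$.

\begin{lemma}\label{l.Rough}
For every $\mu$ with $\ell\le N$, we have $1-F_\mu(t)\le C\sqrt{t\,U_\mu(N+2)}$, and $(1-F_\mu(t))/\sqrt t\to s_\mu$ as $t\downarrow0$. In particular $s_\mu\le C\sqrt{U_\mu(N+2)}$.
\end{lemma}

\begin{proof}
If $\sigma_1(T)^2\le t$, the determinant in the definition of $L_\mu$ is at least $2$. So $1-F_\mu\le4(1-L_\mu)$. Replacing $k_N$ by $1$ in \eqref{e.Prod} can only decrease $L_\mu$. With $\Pi'$ the product over $i<N$, this gives
$$1-L_\mu(t)\le\E\big[1-e^{-t\Pi'/2-\sqrt{t\Pi'}|\xi|}\big]\le2\sqrt t\prod_{i<N}\gamma(k_i).$$
By Jensen's inequality, $\gamma(k)^2\le1+1/(k-2)$ for $k\ge3$. Thus $\gamma(k)^2\le(1+Ck^{-2})(1+\frac1{k+1})$ for all $k\ge2$. The $k_i$ are distinct and $U_\mu(N+2)=2\prod_{i\le N}(1+\frac1{k_i+1})$, so the first claim follows.

By \eqref{e.FK}, $(F_\mu(t)-L_\mu(t))/t$ stays bounded as $t\downarrow0$. If $m\ge1$, the limit follows from \eqref{e.L} and dominated convergence. If $m=0$, all $k_i\ge3$, so the product in \eqref{e.Prod} is integrable and the limit is $0$.
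\end{proof}

Freezing the chain in \eqref{e.FK} leads to $\calF_\mu(t):=e^{-tY_\mu/2}L_\mu(t)$. The following moment computation is carried out in Appendix \ref{a.Frozen}.

\begin{lemma}\label{l.Frozen}
If $m=N-\ell\ge C$ and $r=s_\mu\sqrt t\le\sqrt m$, then
$$s_\mu^2=Y_\mu\big(1+O(m^{-1})\big),\qquad \calF_\mu(t)=\Phi(r)\Big(1+O\Big(\frac{r^2+r^4}{m^2}\Big)\Big).$$
\end{lemma}

\begin{proposition}\label{p.Fixed}
If $m=N-\ell\ge C$ and $r=s_\mu\sqrt t\le c\sqrt m$, then
$$F_\mu(t)=\Phi(r)\Big(1+O\Big(\frac{r^2+r^4}{m^2}\Big)\Big).$$
\end{proposition}

\begin{proof}
Along the chain in \eqref{e.FK}, $Y$ increases and $L$ decreases. Hence
$$\E\calF_{\mu(t)}(t)\le F_\mu(t)\le\calF_\mu(t),$$
and Lemma \ref{l.Frozen} gives the upper bound.

Let $\Theta=Y_{\mu(t)}/Y_\mu\ge1$. By \eqref{e.Drift}, $\calL_{N-1}(1/Y)\ge-Y^{-2}\calL_{N-1}Y\ge-(m-1)^{-2}$ on the partitions contained in $\mu$. Therefore
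\begin{equation}\label{e.Theta}
\E(1-\Theta^{-1})\le\frac{tY_\mu}{(m-1)^2}\le\frac{Cr^2}{m^2}.
\end{equation}
Removing a box from row $i$ multiplies $s_\mu$ by $\gamma(k_i-2)/\gamma(k_i)=1+1/(y^2-1)$, where $y=N-1+x_i$. This is less than the factor \eqref{e.Jump} for $Y_\mu$. So $s_{\mu(t)}\le\Theta s_\mu$. Applying Lemma \ref{l.Frozen} to $\mu(t)$, we get
$$F_\mu(t)\ge\Big(1-C\frac{r^2+r^4}{m^2}\Big)\,\E\big[\Phi(r\Theta)\1_{\Theta\le2}\big].$$
Finally $\Phi(r\Theta)\1_{\Theta\le2}\ge\Phi(r)\big(1-C(1+r^2)(1-\Theta^{-1})\big)$, and \eqref{e.Theta} completes the proof.
\end{proof}

\subsection{Typical partitions}

It remains to describe $\mu$ under $\J_\Omega$. In the next two statements $\Omega$ is any positive semidefinite $N\times N$ matrix for which $w=w(\Omega)$ is defined and $d=d(\Omega)\ge C$. They are proved in Appendices \ref{a.Length} and \ref{a.Conc}.

\begin{proposition}\label{p.Length}
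With $c_0=2^{-13}$, we have $\J_\Omega(\ell>N-c_0d)\le Ce^{-cd}$.
\end{proposition}

\begin{proposition}\label{p.Conc}
Let $u=U_\mu(N+2)/w$. Then
$$\J_\Omega(|u-1|>x/d)\le Ce^{-cx}\quad(0\le x\le d),\qquad \E_\Omega[u\1_{u>3}]\le Ce^{-cd}.$$
\end{proposition}

\section{Quantitative Universality}\label{s.Univ}

\subsection{Proof of Theorem \ref{t.Main}}

By \eqref{e.PF}, $U_\mu(N+2)\le N+2$. Lemmas \ref{l.Exact} and \ref{l.Rough} and dominated convergence then show that $x^{-1}\P(\sigma_1(X)\le x)\to s:=\E_\Omega s_\mu$. So $\sfs=\sqrt Ns/\lambda$ exists, and $\sfs\,\sigma_1(H+\lambda G)=s\,\sigma_1(X)$.

Let $\calA=\{m\ge c_0d,\ |u-1|\le1/2\}$. By Propositions \ref{p.Length} and \ref{p.Conc},
\begin{equation}\label{e.Bad}
\E_\Omega[(1+u)\1_{\calA^c}]\le Ce^{-c_1d}
\end{equation}
for an absolute $c_1>0$. On $\calA$ we have $1\le U_\mu(N+2)/Y_\mu\le(m+2)/(m-1)$, so Lemma \ref{l.Frozen} gives $s_\mu=\sqrt{wu}\,(1+O(1/d))$. Off $\calA$ we use $s_\mu\le C\sqrt{wu}$. Since $\E_\Omega[|u-1|\1_\calA]\le C/d$, we obtain $s=\sqrt w\,(1+O(1/d))$. This is \eqref{e.Scale}.

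Put $\epsilon=s_\mu/s-1$. It has mean zero, so \eqref{e.Bad} gives $|\E_\Omega[\epsilon\1_\calA]|\le Ce^{-c_1d}$. On $\calA$ we have $|\epsilon|\le1/2$ and $|\epsilon|\le C(|u-1|+1/d)$. Let $r\le c\sqrt d$ with $c$ small. The tail bound in Proposition \ref{p.Conc} then gives
\begin{equation}\label{e.ExpMom}
\E_\Omega\big[(1+d^2\epsilon^2)\,e^{2(r+r^2)|\epsilon|}\1_\calA\big]\le C .
\end{equation}
For $|\epsilon|\le1/2$, Taylor's formula gives
\begin{equation}\label{e.Taylor}
\frac{\Phi(r(1+\epsilon))}{\Phi(r)}=e^{-(r+r^2)\epsilon-r^2\epsilon^2/2}=1-(r+r^2)\epsilon+O\big((r^2+r^4)\epsilon^2e^{2(r+r^2)|\epsilon|}\big).
\end{equation}
Take $t=r^2/s^2$, so that $s_\mu\sqrt t=r(1+\epsilon)$. Proposition \ref{p.Fixed}, \eqref{e.ExpMom} and \eqref{e.Taylor} yield
$$\big|\E_\Omega[(F_\mu(t)-\Phi(r))\1_\calA]\big|\le C\Phi(r)\Big((r+r^2)e^{-c_1d}+\frac{r^2+r^4}{d^2}\Big).$$
Off $\calA$, Lemma \ref{l.Rough} and $1-\Phi(r)\le r$ give $|F_\mu(t)-\Phi(r)|\le Cr(1+\sqrt u)$. By \eqref{e.Bad}, this part contributes at most $Cre^{-c_1d}\le Cr\Phi(r)/d^2$ when $c$ is small. This proves \eqref{e.Main}.

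For $r\le c\sqrt d$, the bound \eqref{e.Kol} follows from \eqref{e.Main}. For larger $r$, both tails are at most $C\Phi(c\sqrt d)\le C/d^2$. \qed

\subsection{Proof of Theorem \ref{t.Sharp}}

For $H=0$ the partition is empty, and \eqref{e.FK} and \eqref{e.L} give
$$\P(\sqrt N\sigma_1(G)>x)=e^{-Nx^2/2}\,\E e^{-x\chi_N}.$$
Let $s=\E\chi_N$. Stirling's series gives $s^2=N-\frac12+\frac1{8N}+O(N^{-2})$. The variance of $\chi_N$ is $N-s^2$. Since $\E\chi_N^3=(N+1)s$, its third cumulant is $s(1-2N+2s^2)\sim s/(4N)$. The variables $\chi_N-s$ are uniformly sub-Gaussian and asymptotically normal, so the fourth cumulant tends to zero. Expanding at $x=r/s$, we get for fixed $r$
$$\log\P(\sfs_0\sigma_1(G)>r)=-r-\frac{r^2}2-\frac{r^3}{24N^2}+o(N^{-2}).$$
Suppose that the scales $a=(1+\epsilon_N)\sfs_0$ achieve Kolmogorov distance $o(N^{-2})$ along a subsequence. Then the left side equals $\log\Phi(r(1+\epsilon_N))+o(N^{-2})$. This forces $\epsilon_N=O(N^{-2})$ and $(r+r^2)N^2\epsilon_N\to r^3/24$. The cases $r=1$ and $r=2$ contradict each other. \qed

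\section{Gaussian Approximation}\label{s.Coupling}

\subsection{Deterministic matrices}

\begin{lemma}\label{l.Quantile}
Let $\rho>0$ be a random variable without atoms. Suppose that $|\P(\rho>r)/\Phi(r)-1|\le\delta(r+r^4)$ on $[0,r_0]$, where $r_0\ge1$ and $\delta r_0^4\le1/32$. Then there is a function $\calE$ of $\rho$ with $\P(\calE>r)=\Phi(r)$ such that $|\rho-\calE|\le C\delta(\calE+\calE^3)$ on $\{\calE\le r_0/2\}$.
\end{lemma}

\begin{proof}
Let $e(r)=\Phi^{-1}(\P(\rho>r))$ and $\calE=e(\rho)$, which has the stated law. For $r\le r_0$, taking logarithms gives
$$|e(r)-r|\Big(1+\frac{e(r)+r}2\Big)\le2\delta(r+r^4).$$
So $|e(r)-r|\le4\delta(r+r^3)\le r/4$. Since $e$ is nondecreasing, $\calE\le r_0/2$ forces $\rho<r_0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c.Coupling}]
By Theorem \ref{t.Main} and $d\le N$, Lemma \ref{l.Quantile} applies to both $\sfs\,\sigma_1(H+\lambda G)$ and $\sfs_0\sigma_1(G')$, with $\delta=C/d^2$ and $r_0$ a small multiple of $\sqrt d$. Couple $G$ and $G'$ so that the two variables $\calE$ agree, and use $\P(\calE>x)\le e^{-x^2/2}$.
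\end{proof}

\subsection{Proof of Theorem \ref{t.Random}}

By \eqref{e.Rigid} and a diagonal argument, there is a deterministic $1\le K=N^{o(1)}$ such that $\calB=\{\mathcal D\le K\}$ has overwhelming probability. Note that $D$ is at least a fixed positive power of $N$. On $\calB$, integration by parts gives, for all $y>0$,
$$\frac1N\sum_j\frac{\lambda^2}{\sigma_j(H)^2+y^2}=\frac{2\lambda^2}{y(y+\sqrt{y^2+4})}+O\Big(\frac{K\lambda^2}{Ny^2}\Big).$$
The main term equals $1$ at $\eta_0=\lambda^2/\sqrt{1+\lambda^2}$. The derivative of its logarithm with respect to $\log y$ is at most $-1$. For $y$ comparable to $\eta_0$ the error is $O(K/D)$. Hence on $\calB$ the solution $\eta$ of \eqref{e.eta} exists, and
$$\eta=\eta_0\big(1+O(K/D)\big),\qquad d\ge\tfrac14\#\{j:\sigma_j(H)\le\eta\}\ge cN\min(\eta_0,1)-K\ge c'D .$$
By \eqref{e.Scale}, $\sfs=N(1+\lambda^2)^{-1/2}(1+O(K/D))$ on $\calB$.

Let $\bar\sfs=\E[\sfs\mid\calB]$. Given $\calB$, the variable $\epsilon=\sfs/\bar\sfs-1$ is centered and $O(K/D)$. Apply \eqref{e.Main} conditionally on $H$, then \eqref{e.Taylor}, and average over $H$. For $r\le\log N$ this gives
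$$\P\big(\bar\sfs\,\sigma_1(H+\lambda G)>r\mid\calB\big)=\Phi(r)\Big(1+O\Big(\frac{K^2(r+r^4)}{D^2}\Big)\Big).$$
Conditionally on $\calB$, couple with $G'$ through Lemma \ref{l.Quantile} as above, with $r_0=\log N$. On $\calB^c$, sample $G'$ independently. On the event $\calB\cap\{\calE\le\frac12\log N\}$, which has overwhelming probability,
$$|\bar\sfs\,\sigma_1(H+\lambda G)-\sfs_0\sigma_1(G')|\le CK^2D^{-2}\log^3N .$$
This is \eqref{e.Random}, with $\theta=\sfs_0/(\bar\sfs\sqrt{1+\lambda^2})=1+O(K/D)$. \qed

\appendix

\section{Auxiliary Results}\label{a.Zonal}

The zonal polynomial $\sfC_\mu(S)$ is a homogeneous symmetric polynomial of degree $|\mu|$ in the eigenvalues of $S$, with nonnegative coefficients. It is unchanged when zero eigenvalues are appended, and it vanishes if $\ell(\mu)>\operatorname{rank}S$. The normalization is $\sum_{|\mu|=k}\sfC_\mu(S)=(\Tr S)^k$. For $\ell(\mu)\le n$, write
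$$\varphi_\mu=\frac{\sfC_\mu}{\sfC_\mu(I_n)},\qquad [n]_\mu=\prod_{i}\prod_{j=1}^{\mu_i}(n-i+2j-1).$$
The $\varphi_\mu$ are linearly independent. Below, $S$ and $S'$ are symmetric $n\times n$ matrices and $O$ is Haar distributed on the orthogonal group.

\begin{itemize}
\item[(Z1)] \cite[Section 7.2]{Mui} We have $\E\,\sfC_\mu(SOS'O^\top)=\sfC_\mu(S)\varphi_\mu(S')$. The ratio $\sfC_\mu(I_n)/[n]_\mu$ does not depend on $n$.

\item[(Z2)] \cite[Chapter XI]{FK} With $\det_i$ the $i$-th leading principal minor,
$$\varphi_\mu(S)=\E\prod_{i\le n}{\det}_i(OSO^\top)^{\mu_i-\mu_{i+1}}.$$

\item[(Z3)] \cite{Jam} Let $X$ be $n\times n$ with independent Gaussian entries of variance one, and put $\Omega=(\E X)(\E X)^\top$. With respect to the case $\Omega=0$, the spectrum of $W=XX^\top$ has density
$$e^{-\Tr\Omega/2}\sum_{\ell(\mu)\le n}Z_\mu(\Omega)\frac{\varphi_\mu(W)}{[n]_\mu}.$$

\item[(Z4)] \cite{Las}, \cite[Sections 2, 3 and 5]{OO} The coefficients in $\varphi_\mu(I+S)=\sum_{\nu\subset\mu}\binom\mu\nu\varphi_\nu(S)$ do not depend on $n$. For fixed $\nu$, the coefficient $\binom\mu\nu$ is a polynomial in $\mu_1,\dots,\mu_n$ with leading homogeneous part $\sfC_\nu(\operatorname{diag}\mu)/|\nu|!$. The coefficient $\binom\mu{\mu-e_i}$ equals $b_i(\mu)$ from \eqref{e.b}. Finally, the Pieri rule reads
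$$\tfrac12\Tr(S)\,Z_\nu(S)=\sum_{\mu,i:\ \mu-e_i=\nu}b_i(\mu)Z_\mu(S).$$
\end{itemize}

\section{Proofs for Smoothed Analysis}\label{a.Proofs}

\subsection{Proof of Lemma \ref{l.Frozen}}\label{a.Frozen}

Let $\psi=\Gamma'/\Gamma$, $j\in\{2,3\}$ and $|\vartheta|\le m/4$. The $k_i$ with $i\le\ell$ are distinct and exceed $m$. By \eqref{e.Mellin} and telescoping,
$$\big|\partial_\vartheta^j\log\E\Pi^\vartheta\big|\le\sum_{k>m}\Big(\big|\psi^{(j-1)}(\tfrac k2-\vartheta)\big|-\big|\psi^{(j-1)}(\tfrac{k+1}2-\vartheta)\big|\Big)\le Cm^{1-j}.$$
Since $\E\chi_m^\vartheta=2^{\vartheta/2}\Gamma(\frac{m+\vartheta}2)/\Gamma(\frac m2)$, the same bounds hold for $S$.

Let $\Lambda$ be $\log(S/\E S)$ or $\log(\Pi/\E\Pi)$. The function $\log\E e^{\vartheta\Lambda}$ vanishes at $0$ and $1$. The derivative bounds therefore give
$$|\E\Lambda|\le C/m,\qquad |\E\Lambda^3|\le C/m^2,\qquad \E e^{2\sqrt m|\Lambda|}\le C .$$
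Put $\alpha=S/\E S-1$ and $\beta=\Pi/\E\Pi-1$. Using $(e^\Lambda-1)^3=\Lambda^3+O(\Lambda^4e^{3|\Lambda|})$ and $e^\Lambda-1\ge\Lambda$, we get
$$\|\alpha\|_8+\|\beta\|_8\le Cm^{-1/2},\qquad |\E\alpha^3|\le Cm^{-2},\qquad \E e^{-2r\alpha}\le C .$$
By \eqref{e.s}, $s_\mu^2(1+\E\alpha^2)=mY_\mu/(m-1)$. This proves the first claim.

Let $q=t\,\E\Pi/2$, so that $q\le r^2/m\le\min(1,r)$, and put $\calX=r\alpha+q\beta$. By \eqref{e.s}, $Y_\mu+\E\Pi=\E S^2$. Hence \eqref{e.L} gives the exact identity
$$\calF_\mu(t)=e^{-r-t\E S^2/2}\,\E e^{-\calX}=\Phi(r)\,e^{-r^2\E\alpha^2/2}\,\E e^{-\calX}.$$
The bounds above give $\E\calX=0$, $\E e^{-2\calX}\le e^{2q}\E e^{-2r\alpha}\le C$, and
$$\E\calX^2=r^2\E\alpha^2+O\Big(\frac{r^3}{m^2}\Big),\qquad \E\calX^3=O\Big(\frac{r^3+r^4}{m^2}\Big),\qquad \|\calX\|_8\le\frac{Cr}{\sqrt m}.$$
Expand $e^{-\calX}$ to third order. The remainder is at most $\calX^4(1+e^{-\calX})$, whose mean is $O(r^4/m^2)$ by the Cauchy--Schwarz inequality. Thus
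$$\E e^{-\calX}=1+\tfrac12r^2\E\alpha^2+O\big((r^2+r^4)/m^2\big).$$
Since $r^2\E\alpha^2\le Cr^2/m\le C$, multiplying by $e^{-r^2\E\alpha^2/2}$ proves the second claim. \qed

\subsection{Random compressions}\label{a.Sphere}

Let $B$ be a positive semidefinite $n\times n$ matrix of rank at most $n-3$. In Lemmas \ref{l.Tau}--\ref{l.Moments} we write
$$w=w(B),\qquad d=d(B),\qquad R=(B+w)^{-1},\qquad z=n-2 .$$
Sample a unit vector $v\in\mathbb R^n$ with density proportional to $e^{-v^\top Bv/2}$. Put $B_v=(I-vv^\top)B(I-vv^\top)$, and sample $\mu$ from $\J_{B_v}$. Write $\bJ_B$ for the resulting law of $\mu$ and $\bE$ for the joint expectation. Almost surely $\ell(\mu)\le z-1$.

Let $\tau_j=v^\top R^jv$ and $\Upsilon=n-w-v^\top Bv$, and consider the tangent vector fields $V_j=R^jv-\tau_jv$. For a smooth tangent field $V$ put $\Div_BV=\Div V-V\cdot Bv$, so that $\bE\Div_BV=0$. We have $\Div V_j=\Tr R^j-n\tau_j$, $\Tr R=1$ and $\Tr R^2=d/w^2$. Hence
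\begin{equation}\label{e.Div}
\Div_BV_1=-\tau_1\Upsilon,\qquad \Div_BV_2=\frac d{w^2}-\tau_1-\tau_2\Upsilon,\qquad V_i\cdot\nabla\tau_j=2(\tau_{i+j}-\tau_i\tau_j).
\end{equation}

\begin{lemma}\label{l.Tau}
For integers $1\le p\le d-1$, we have $\bE\tau_1^{-p}\le(2w^2/d)^p$.
\end{lemma}

\begin{proof}
Let $V=V_2-(\tau_2/\tau_1)V_1$ and $\varrho=\tau_3/\tau_1-(\tau_2/\tau_1)^2$. The number $\varrho$ is the variance of a distribution on $[0,1/w]$, so $\varrho\le1/(4w^2)$. By \eqref{e.Div},
$$\Div_BV=d/w^2-\tau_1-2\varrho,\qquad V\cdot\nabla\tau_1=2\tau_1\varrho .$$
So $\bE\Div_B(\tau_1^{-p}V)=0$ reads
$$\bE\tau_1^{1-p}=\bE\big[\tau_1^{-p}\big(d/w^2-2(p+1)\varrho\big)\big]\ge\frac d{2w^2}\,\bE\tau_1^{-p}.$$
The claim follows by induction on $p$.
\end{proof}

The next inequality is the central estimate of the paper.

\begin{lemma}\label{l.Key}
For every bounded nonincreasing function $\phi$ on $\{\mu:\ell(\mu)\le z-1\}$,
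$$\bE\big[(U_\mu(z)-w)\phi\big]\le2\,\bE[\calL_z\phi]+2\,\bE\Big[\frac{|\phi|}{w\tau_1}\Big].$$
\end{lemma}

\begin{proof}
\emph{Step 1: The Pieri rule.} Since $v^\top Bv+\Tr B_v=\Tr B$, the joint law of $(v,\mu)$ is proportional to $Z_\mu(B_v)\,\dd v$, where $\dd v$ is the uniform probability measure. By (Z1),
$$\int Z_\mu(B_v)\,\dd v=\rho_\mu Z_\mu(B),\qquad \rho_\mu:=\frac{[n-1]_\mu}{[n]_\mu},\qquad \rho_{\mu-e_i}-\rho_\mu=\frac{\rho_\mu}{z+x_i}.$$
Apply the Pieri rule to both terms of $v^\top Bv=\Tr B-\Tr B_v$. This gives
$$\int v^\top Bv\,Z_\nu(B_v)\,\dd v=\sum_{\mu,i:\ \mu-e_i=\nu}2b_i(\mu)(\rho_\nu-\rho_\mu)Z_\mu(B).$$
Multiply by $\phi(\nu)$, sum over $\nu$, and use \eqref{e.PF}:
$$\bE[v^\top Bv\,\phi]=\bE\sum_i\frac{2b_i}{z+x_i}\phi(\mu-e_i)=\bE\big[(z-U_\mu(z))\phi+2\calL_z\phi\big].$$
Since $n=z+2$, this says
\begin{equation}\label{e.One}
\bE[\Upsilon\phi]=\bE\big[(U_\mu(z)-w+2)\phi\big]-2\,\bE[\calL_z\phi].
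\end{equation}

\emph{Step 2: Integration by parts.} Let $\Psi(v)=\E_{B_v}\phi$. This function is smooth. Indeed $|Z_\mu(S)|\le Z_\mu(\|S\|I_n)$ for complex $S$, so $\sum_\mu\phi(\mu)Z_\mu(S)$ is entire. By \eqref{e.Div}, the identity $\bE\Div_B(\Psi V_1/\tau_1)=0$ reads
$$\bE[\Upsilon\phi]=\bE\Big[\frac{V_1\cdot\nabla\Psi}{\tau_1}\Big]-2\,\bE\Big[\frac{\tau_2}{\tau_1^2}\phi\Big]+2\,\bE\phi .$$
Compare this with \eqref{e.One} and use $\tau_2\le\tau_1/w$. It remains to prove that $V_1\cdot\nabla\Psi\le0$ for almost every $v$.

\emph{Step 3: The sign.} Suppose that $v$ is not orthogonal to any eigenspace of $B$. The compression of $B$ to $v^\perp$ has characteristic polynomial $\det(B-x)\,v^\top(B-x)^{-1}v$. Its spectrum therefore consists of the eigenvalues of $B$, with multiplicities lowered by one, and of one zero of $x\mapsto v^\top(B-x)^{-1}v$ in each gap between them. This function is increasing on each gap.

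For $h\ge0$, let $v_h$ be the unit vector proportional to $(I+2hR)^{1/2}v$. Its derivative at $h=0$ is $V_1$. At a zero $x\ge0$ as above, the resolvent identity gives
$$v^\top(I+2hR)(B-x)^{-1}v=-\frac{2h\tau_1}{x+w}\le0 .$$
So each zero moves to the right when $v$ is replaced by $v_h$. Lemma \ref{l.Thin}(ii) gives $\Psi(v_h)\le\Psi(v)$, as required.
\end{proof}

\begin{lemma}\label{l.Moments}
Let $u=U_\mu(z)/w$ and $\Delta=\min(|u-1|,1)$. Let $k\ge1$ and $\delta=\J_B(\ell>z-k)$. For even $p$ with $2\le p\le d-1$,
$$a_p:=\big(\bE[|u-1|\Delta^{p-1}]\big)^{1/p}\le\frac{8p}k+\frac{16}d+(16p\delta)^{1/p}.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{l.Key} to $\phi=(\min(u,2)-1)^{p-1}$, which is nonincreasing in $\mu$. We have $|\phi|=\Delta^{p-1}$ and $\bE[(u-1)\phi]=a_p^p\ge\bE\Delta^p$.

If $u\ge2$, then $\calL_z\phi=0$. If $u<2$, then by Lemma \ref{l.U} each jump increases $u$ by at most $4/(z-\ell)^2$, and $\calL_zu\le4w/(z-\ell)^2$. So
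$$\calL_z\phi\le\frac{4pw}{(z-\ell)^2}\min\Big(\Delta+\frac4{(z-\ell)^2},\,1\Big)^{p-2}.$$
By Cauchy interlacing and Lemma \ref{l.Thin}(ii), $\bJ_B(\ell>z-k)\le\delta$. H\"older's inequality and Lemma \ref{l.Tau} now give
$$a_p^p\le\frac{8p}{k^2}\Big(a_p+\frac4{k^2}\Big)^{p-2}+\frac4d\,a_p^{p-1}+8p\delta .$$
Suppose that $a_p\ge\max(8p/k,16/d)$. Then $(1+4/(a_pk^2))^p\le e^{1/2}\le2$, and each of the first two terms is at most $a_p^p/4$. Hence $a_p^p\le16p\delta$.
\end{proof}

To return to $\J_\Omega$, we place it between two measures of the form $\bJ_B$.

\begin{lemma}\label{l.Sandwich}
Let $\Omega$ be $N\times N$, with $w=w(\Omega)$ and $d=d(\Omega)$. For an integer $j\ge2$ put
$$B^-=\Omega\oplus0_{j+2},\qquad B^+=\Omega\oplus(\|\Omega\|)\oplus0_{j+1}.$$
These matrices have size $n=N+j+2$ and rank at most $N+1\le n-3$, so $z=N+j$. Moreover,
$$\bJ_{B^-}\lest\J_\Omega\lest\bJ_{B^+},\qquad w\le w(B^\pm)\le w\Big(1+\frac{j+2}d\Big),\qquad d(B^\pm)\ge d .$$
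\end{lemma}

\begin{proof}
By interlacing, $\omega_i(B^-_v)\le\omega_i(\Omega)=\omega_{i+1}(B^+)\le\omega_i(B^+_v)$ for every $v$. Lemma \ref{l.Thin}(ii) gives the ordering. Let $w'=w(B^\pm)$. From \eqref{e.w} we get $w'\ge w$, and then $d(B^\pm)\ge d$. Finally,
$$\frac{j+2}{w'}\ge1-\Tr(\Omega+w')^{-1}=(w'-w)\Tr\big[(\Omega+w)^{-1}(\Omega+w')^{-1}\big]\ge\frac{(w'-w)\,d}{ww'},$$
which is the upper bound on $w'$.
\end{proof}

\subsection{Proof of Proposition \ref{p.Length}}\label{a.Length}

Put $j=\lfloor d/4096\rfloor\ge c_0d$, $t_0=d/(4w)\le1/4$ and $\Omega'=e^{t_0}\Omega$. Let $\mu(t)$ be the thinning chain started from $\J_{\Omega'}$. By Lemma \ref{l.Thin}(i), it suffices to bound the probability that $\ell(\mu(t_0))>N-j$.

\emph{Step 1: The initial partition.} We have
$$\Tr(\Omega'+w/2)^{-1}\ge e^{-t_0}\Tr(\Omega+w/2)^{-1}\ge e^{-t_0}\Big(1+\frac d{2w}\Big)\ge1 .$$
So $w(\Omega')$ exists and is at least $w/2$, and $d(\Omega')\ge e^{-2t_0}d/4\ge d/8$. Form $B^+$ from $\Omega'$ and $j$ as in Lemma \ref{l.Sandwich}. Its rank is at most $N+1$, so Lemma \ref{l.Moments} applies with $k=j-1$ and $\delta=0$. If $p$ is the largest even integer not exceeding $k/64$, then $a_p\le1/4$. The event $\{U_\mu(N+j)\le w/4\}$ is increasing in $\mu$ and implies $\Delta\ge1/2$. Hence
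\begin{equation}\label{e.Start}
\J_{\Omega'}\big(U_\mu(N+j)\le w/4\big)\le2^pa_p^p\le Ce^{-cd}.
\end{equation}
Off this event, $U_{\mu(t)}(N+j)>w/4$ for all $t$, by \eqref{e.Jump}.

\emph{Step 2: A level set moves to the left.} Define $\zeta=\zeta(\mu)>\ell$ by $U_\mu(\zeta)=w/8$. Consider $\mu$ with $N-j<\ell\le N$ and $U_\mu(N+j)>w/4$. Then $N-j<\zeta<N+j$, and concavity gives $U_\mu'(\zeta)\ge w/(16j)\ge2$.

For $z>\ell$, the definition of $U_\mu$ gives
$$Q(z):=\frac{U_\mu'(z)}{U_\mu(z)}=\int_{\mathcal H}\frac{\dd x}{(z+x)^2},\qquad \mathcal H:=[-\ell,\infty)\setminus\bigcup_{i\le\ell}[x_i,x_i+1].$$
Let $h=\zeta-\ell$. Since $[-\ell,2-\ell)\subset\mathcal H\subset[-\ell,\infty)$, we have $Q(\zeta)\ge2/(h(h+2))$, and $Q\le4Q(\zeta)$ on $[\zeta-h/2,\zeta]$. For a row with $b_i>0$, put
$$y_i=\zeta+x_i\ge h+2,\qquad \delta_i=\frac1{4Q(\zeta)y_i^2}\le\min(1,h/2).$$
By \eqref{e.Jump},
$$\log U_{\mu-e_i}(\zeta-\delta_i)-\log U_\mu(\zeta)\ge\log(1+2y_i^{-2})-4Q(\zeta)\delta_i\ge0 .$$
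Therefore $\zeta(\mu-e_i)\le\zeta(\mu)-\delta_i$. By \eqref{e.PF} and $U_\mu'(\zeta)\ge2$,
$$\sum_ib_i(1-e^{-\delta_i})\ge\frac12\sum_ib_i\delta_i=\frac{U_\mu'(\zeta)-1}{16Q(\zeta)}\ge\frac{U_\mu(\zeta)}{32}=\frac w{256}.$$

\emph{Step 3: Conclusion.} Fix an initial partition outside the event in \eqref{e.Start}. The length never increases, so Step 2 shows that
$$\exp\big(\zeta(\mu(t))+wt/256\big)\,\1_{\ell(\mu(t))>N-j}$$
is a supermartingale. Since $\zeta\in(N-j,N+j)$ whenever the indicator equals one,
$$\P\big(\ell(\mu(t_0))>N-j\mid\mu(0)\big)\le e^{2j-wt_0/256}\le e^{-d/2048}.$$
Together with \eqref{e.Start}, this proves the proposition. \qed

\subsection{Proof of Proposition \ref{p.Conc}}\label{a.Conc}

Take $j=2$ in Lemma \ref{l.Sandwich}, so that $n=N+4$ and $z=N+2$. Let $u^\pm=U_\mu(N+2)/w(B^\pm)$. Apply Proposition \ref{p.Length} to the $n\times n$ matrices $B^\pm$. It shows that Lemma \ref{l.Moments} holds with $k=c_0d-2$ and $\delta\le Ce^{-cd}$. Since $e^{-cd/p}\le Cp/d$, we obtain $a_p\le Cp/d$ for all even $p$ with $2\le p\le d-1$.

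Markov's inequality, with $p$ a small multiple of $x$, gives
$$\bJ_{B^\pm}(|u^\pm-1|\ge x/d)\le Ce^{-cx}\qquad(0\le x\le d).$$
With $p$ a small multiple of $d$, we also get $\bE[u^-\1_{u^-\ge2}]\le2a_p^p\le Ce^{-cd}$ under $\bJ_{B^-}$.

The function $U_\mu(N+2)$ is decreasing in $\mu$. By Lemma \ref{l.Sandwich}, its upper deviations under $\J_\Omega$ are bounded by those under $\bJ_{B^-}$, and its lower deviations by those under $\bJ_{B^+}$. Since $u^\pm\le u\le(1+4/d)u^\pm$, both claims follow. \qed

\end{document}
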